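\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\na}{\nabla}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\title{Untruncated Newton steps rapidly detect infeasibility\\
and isolate an irreducible infeasible subsystem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.}
The two-parameter primal-dual system of Dai, Liu and Sun is defined on the
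whole space, so its Newton steps need no truncation. For an infeasible
program the system has no solution. We ask what Newton's method does in that
case if both parameters stay fixed. Consider an infeasible strictly convex
quadratic program whose consistent subsystems are strictly consistent, which
is true for generic right-hand sides. With a standard line search and from
every starting point, full steps are eventually taken, the size of the
multipliers is essentially squared at each step, and their direction
converges R-quadratically to a Farkas certificate. Apart from finitely many
values of the scaling parameter, almost every starting point yields a
certificate supported on an \emph{irreducible} infeasible subsystem, and the
rate is then Q-quadratic. Every such subsystem attracts an open set of
starting points. For strongly convex nonlinear programs with the same generic
property, we prove that all but $O(\log^*k)$ of the first $k$ steps are full.
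Convergence to an irreducible certificate from almost every starting point
extends to these programs when the data are analytic and any $n$ constraints
in the $n$ variables are strictly consistent.}

\section{Introduction}

An optimization method that is given an infeasible problem should say so
quickly. It is more useful still if it can point to a few constraints that are
responsible. The first task has been studied for SQP methods by Byrd, Curtis
and Nocedal \cite{BCN} and Burke, Curtis and Wang \cite{BCW}, and for
interior-point methods by Dai, Liu and Sun \cite{DLS} and Armand and Tran
\cite{AT}. These methods drive the weight of the objective to zero at a
carefully chosen rate. Under regularity conditions, they obtain rapid
convergence to a stationary point of a measure of constraint violation. The
second task, finding an irreducible infeasible subsystem (IIS), is usually
left to a separate procedure \cite{Chin}. For linear constraints the IISs are
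the supports of the vertices of the polyhedron of Farkas certificates
\cite{GR}, so one can be found by an auxiliary linear program.

The purpose of this paper is to show that a single Newton iteration, with no
parameter update and no auxiliary problem, can perform both tasks. We consider
\begin{equation}\label{prob}
\min\ f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i\in\cI=\{1,\dots,m\},
\end{equation}
where $x\in\R^n$. From a logarithmic barrier augmented Lagrangian with barrier
parameter $\beta>0$ and scaling parameter $\rho>0$, the authors of \cite{DLS}
derive the system
\begin{equation}\label{sys}
\rho\na f(x)+\sum_{i\in\cI}\la_i\na c_i(x)=0,\qquad c(x)+y=0
\end{equation}
in the unknowns $(x,u)\in\R^{n+m}$, where
\begin{equation}\label{closed}
w=c(x)+\rho u,\quad
\la_i=\tfrac12\Big(\sqrt{w_i^2+4\rho\beta}+w_i\Big),\quad
y_i=\tfrac12\Big(\sqrt{w_i^2+4\rho\beta}-w_i\Big).
\end{equation}
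Both $\la$ and $y$ are positive everywhere. This is why no step has to be
truncated. It is also why \eqref{sys} has no solution when \eqref{prob} is
infeasible, a situation that \cite{DLS} handles by modifying the Newton step
and reducing $\rho$. We ask the following question.
\begin{quote}
\emph{Where do the unmodified Newton steps for \eqref{sys} lead on an
infeasible problem, if $\beta$ and $\rho$ are never changed?}
\end{quote}

We answer it for strictly convex quadratic programs and, in part, for programs
with strongly convex objective and constraints. With a line search on the dual
barrier function, the multipliers either converge, or grow exponentially, or
grow doubly exponentially (Theorems \ref{tri} and \ref{rapid}). These three
cases are the counterparts of the KKT, singular and infeasible stationary
points of \cite{DLS}. The second case requires a subsystem that is consistent
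but not strictly consistent, and the third occurs only for infeasible
problems. For quadratic programs in the third case, the normalized multipliers
converge R-quadratically to a certificate of infeasibility, with no linear
independence or strict complementarity condition (Theorem \ref{conv}). Each
IIS is a superattracting fixed point at infinity (Theorem \ref{basin}). With
the exception of finitely many $\rho$, all other limits together attract only
a null set of starting points (Theorem \ref{ae}). Theorems \ref{conv} and
\ref{ae} also cover nonlinear constraints under the conditions stated there.

This behavior differs from that of the methods previously analyzed on
infeasible convex problems. In the augmented Lagrangian method with a fixed
penalty parameter \cite{CG,DZ} and in ADMM \cite{BGSB}, the multipliers grow
only linearly, in a direction determined by a least-violation problem. The
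homogeneous self-dual method \cite{YTM} produces a strictly complementary
solution, whose support is maximal. Todd \cite{T04} showed that
infeasible-interior-point methods implicitly solve a related problem whose
solutions are certificates. The formulas \eqref{closed} are those of the
smoothing method of Chen and Harker \cite{CH}; polynomial complexity of such a
method was recently proved in \cite{DDLZ} under the Slater condition. We know
of no earlier result on doubly exponential growth, or on irreducibility of the
limit, for Newton's method on these systems.

Two earlier works are close to our mechanism. Todd \cite{T08} observed that
dual path-following steps on an unbounded dual problem can move away from the
analytic center of the set of certificates. The same repulsion acts here, and
we determine where it leads and how fast. To leading order, our step acts on
normalized multipliers as the FOCUSS iteration of Gorodnitsky and Rao
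\cite{GoR}, which is known to decrease a logarithmic potential and to converge
locally quadratically to sparse solutions. We borrow that potential. The
argument that excludes unstable limits follows the scheme of \cite{LSJR}.

The paper is organized as follows. Section 2 derives the Newton direction and
Section 3 states the algorithm. Section 4 gives the global results, and
Section 5 identifies the limit and the rate. Some examples are in Section 6,
and Section 7 concludes.

Throughout, a subscript $k$ refers to an iteration and a subscript $i$ to a
component. We write $\one$ for the vector of ones, $\one_\cS$ for the indicator
vector of $\cS\subseteq\cI$, and $\R^\cS$ for the vectors in $\R^m$ that vanish
outside $\cS$. Further, $\La=\diag(\la)$, $t_\pm=\max\{\pm t,0\}$, $\|\cdot\|$ is
the Euclidean norm, and $\log^*$ is the iterated logarithm. The letters $C$ and
$\eta$ denote large and small positive constants, which may change from line to
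line. They never depend on the current iterate. In statements about a sequence
of iterates they may depend on that sequence.

\section{The primal-dual system with fixed parameters}

The following assumption is in force throughout.

\begin{ass}\label{ass}
One of the following holds.

{\rm(QP)} $f(x)=\frac12x^TQx+g^Tx$ with $Q\succ0$, and $c(x)=Ax+b$.

{\rm(SC)} The functions $f$ and $c_i$ are of class $C^3$, and their Hessians are
$\succeq\gamma I$ on $\R^n$ for some $\gamma>0$.
\end{ass}

Dividing $f$ by $\beta$ and $c,w,\la,y$ by $\sqrt{\rho\beta}$ reduces
\eqref{sys} to the case $\beta=\rho=1$ and preserves Newton's method. We use
this normalization from now on. With $\psi(t)=\frac12(\sqrt{t^2+4}+t)$ applied
componentwise,
\[
\la=\psi(w),\qquad y=\psi(-w),\qquad \la_iy_i=1,\qquad w=\la-y .
\]
The function $\psi$ is convex, $0<\psi'<1$, and $t_+\le\psi(t)\le t_++1$.

For $\la\ge0$, let $x(\la)$ be the minimizer of $f+\la^Tc$ and let $D(\la)$ be
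the minimum value. We take $w\in\R^m$ as the independent variable and put
$\la=\psi(w)$, $x=x(\la)$, $u=w-c(x)$. Let $J$ be the Jacobian of $c$ at $x$, and
let $H=\na^2f(x)+\sum_i\la_i\na^2c_i(x)$. The first equation of \eqref{sys} then
holds:
\begin{equation}\label{stat}
\na f(x)+J^T\la=0 .
\end{equation}
Let $(d,d_u)$ be the Newton direction for \eqref{sys} at $(x,u)$. Put
$d_w=Jd+d_u$ and $\delta_i=d_{wi}/(\la_i+y_i)$. The first-order changes of $\la_i$
and $y_i$ are $\la_i\delta_i$ and $-y_i\delta_i$, so Newton's equations read
\begin{equation}\label{newton}
Hd+J^T\La\delta=0,\qquad \delta=\one+\La r,\qquad\text{where } r=c(x)+Jd .
\end{equation}
They have a unique solution, given by
\begin{equation}\label{normal}
(H+J^T\La^2J)\,d=-J^T\La(\one+\La c).
\end{equation}
Thus $d$ minimizes $d^THd+\|\one+\La(c+Jd)\|^2$. We denote the minimum by
$\Delta^2$ and write $\hat x=x+d$. By \eqref{newton},
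\begin{gather}
\Delta^2=\|\delta\|^2+d^THd=(c+y)^T\La\delta,\label{dec}\\
N(\la):=w+d_w=\la+\La\delta+r=2\la+(I+\La^2)r.\label{full}
\end{gather}
The term $\La^2r$ in \eqref{full} is the source of the rapid growth.

In case (QP), put $M=Q+A^T\La^2A$. Then
\begin{equation}\label{xhat}
Q\hat x+g+A^T(2\la+\La^2r)=0,\quad\text{that is,}\quad
M\hat x=-g-A^T(2\la+\La^2b).
\end{equation}
The same equation results from Newton's equations at any $(x,u)$ with the given
$w$, whether or not \eqref{stat} holds. Hence, for quadratic programs, our
iteration in $w$ is exactly Newton's method for \eqref{sys}, with one Newton
system per step. In case (SC), each trial point also requires the minimization
that defines $x(\la)$.

We use a theorem of Dikin, Stewart and Todd (see \cite{St}): if $B$ has full
column rank, then $(B^T\Theta B)^{-1}B^T\Theta$ is bounded uniformly over all
positive diagonal matrices $\Theta$.

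\begin{lem}\label{bounds}
The following hold uniformly in $w\in\R^m$.

(1) In case {\rm(QP)}, the quantities $(I+\La^2)AM^{-1}$, $\hat x$ and $r$ are
bounded, and $D+\frac12d^TQd\le C(1+\Delta)$.

(2) In case {\rm(SC)}, $x$ is bounded and
$\gamma(1+\|\la\|)I\preceq H\preceq C(1+\|\la\|)I$.

(3) In both cases, $\|d\|\le C\Delta$, $\|r\|\le C(1+\Delta)$, and
\[
D\le C(1+\Delta),\qquad \Delta\le C(1+\|\la\|),\qquad
|\one^T\delta-D|\le C(1+\|d\|^2).
\]

(4) If \eqref{prob} has no strictly feasible point, then $\Delta\ge\eta$.
\end{lem}

\begin{proof}
By \eqref{stat} and \eqref{newton},
\begin{equation}\label{sum}
\one^T\delta=m+D-f(x)-\na f(x)^Td .
\end{equation}

(1) Apply the quoted theorem to the matrix $B$ with row blocks $Q^{1/2}$ and
$A$, and to $\Theta=\diag(I,\La^2)$. It bounds $M^{-1}A^T\La^2$. Since
$M^{-1}\preceq Q^{-1}$, the matrix $M^{-1}A^T(I+\La^2)$ is bounded. By
\eqref{xhat} and $2\la_i\le1+\la_i^2$, so are $\hat x$ and $r=A\hat x+b$. The
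right side of \eqref{sum} equals $m+D-f(\hat x)+\frac12d^TQd$, and the left side
is at most $\sqrt m\,\Delta$.

(2) The point $x$ minimizes a convex combination of $f,c_1,\dots,c_m$. Such a
combination is $\gamma$-strongly convex and has a bounded gradient at the
origin. So $x$ is bounded, and the bounds on $H$ follow.

(3) We have $d^THd\le\Delta^2$, and $\|d\|\le C\Delta$ follows. Parts (1), (2)
and \eqref{sum} now give the bounds on $r$, $D$ and $\one^T\delta-D$. In case (QP),
$\delta$ and $d=\hat x-x$ are $O(1+\|\la\|)$. In case (SC),
$\Delta\le\|\one+\La c\|$. This gives the bound on $\Delta$.

(4) For $\Delta\le1$ we have
$c_i(\hat x)\le r_i+C\Delta^2/\la_i=(\delta_i-1+C\Delta^2)/\la_i$. This is trivial
in case (QP). In case (SC) it follows from Taylor's formula and
$\gamma\la_i\|d\|^2\le\Delta^2$. Hence $\hat x$ is strictly feasible if $\Delta$ is
small.
\end{proof}

\section{The algorithm}

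\subsection{The merit function}

We use the dual barrier function
\[
\Phi(\la)=D(\la)+\sum_{i\in\cI}\ln\la_i ,
\]
which is to be increased. Its gradient is $c+y$ and its Hessian is
$-JH^{-1}J^T-\La^{-2}$. So $\La\delta$ is the Newton step for $\Phi$, and the
slope of $\Phi$ along it is $\Delta^2$. For $\alpha\in(0,1]$, put
\[
w'=w+\alpha d_w,\qquad \la'=\psi(w'),\qquad
\bar\la=\la+\alpha\La\delta,\qquad e=\la'-\bar\la .
\]
The linear prediction $\bar\la$ may have negative components, since the step is
not truncated. The next lemma bounds the correction $e$.

\begin{lem}\label{corr}
(1) $0\le e_i\le(\bar\la_i)_-+1+\alpha|r_i|$.

(2) If $\bar\la_i<0$, then $w_i'<0$.

(3) If $\alpha|\delta_i|\le\frac12$, then $e_i\le\alpha^2\delta_i^2$.
\end{lem}

\begin{proof}
Convexity of $\psi$ gives $e_i\ge0$. Put
$\bar y_i=y_i(1-\alpha\delta_i)=(1-\alpha)y_i-\alpha r_i$, so that
$w_i'=\bar\la_i-\bar y_i$. Then (1) follows from $\psi(t)\le t_++1$. If
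$\bar\la_i<0$, then $\delta_i<0$ and $\bar y_i>0$, which gives (2). Finally,
$(\bar\la_i+e_i)(\bar y_i+e_i)=1$ and $\bar\la_i\bar y_i=1-\alpha^2\delta_i^2$. In
(3) we have $\bar\la_i+\bar y_i\ge\frac12(\la_i+y_i)\ge1$, and the bound follows.
\end{proof}

By \eqref{dec}, $\Phi(\la')-\Phi(\la)=\alpha\Delta^2-E_1-E_2$, where
\begin{equation}\label{loss}
E_1=D(\la)+\alpha c^T\La\delta-D(\la'),\qquad
E_2=\sum_{i\in\cI}\big(\alpha\delta_i-\ln(\la_i'/\la_i)\big).
\end{equation}

\begin{lem}\label{losslem}
(1) One has
\[
|E_1|\le
\begin{cases}
C\big((1+\|d\|)\|e\|+\|e\|^2+\alpha^2\|d\|^2\big)&\text{in case {\rm(QP)}},\\[3pt]
C\|e\|+C\alpha^2\Delta^2(1+\|\la\|)/(1+\|\la'\|)&\text{in case {\rm(SC)}}.
\end{cases}
\]

(2) $E_2\le C\big(\alpha\Delta+\ln(1+\|\la\|)\big)$.

(3) If $\alpha\Delta\le\frac12$, then $E_1+E_2\le C\alpha^2\Delta^2(1+\Delta)$.
\end{lem}

\begin{proof}
(1) Let $\ell=f+\la'^Tc$. Then $E_1=(\ell(x)-\min\ell)-c^Te$ and
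\begin{equation}\label{grad}
\na\ell(x)=J^Te-\alpha Hd .
\end{equation}
In case (QP), use $\ell(x)-\min\ell=\frac12\na\ell(x)^TQ^{-1}\na\ell(x)$ and
$c=r-Ad$. In case (SC), the vector $h=x(\la')-x$ is bounded, so
\[
0\le\ell(x)-\min\ell\le-\na\ell(x)^Th-\frac\gamma2(1+\|\la'\|)\|h\|^2
\le C\|e\|+\frac{\alpha^2\|Hd\|^2}{2\gamma(1+\|\la'\|)} .
\]
It remains to note that $\|Hd\|^2\le\|H\|\Delta^2$.

(2) Since $\psi$ is $1$-Lipschitz,
\[
\la_i/\la_i'=\psi(-w_i')/y_i\le1+\alpha|\delta_i|(1+\la_i^2)
\le(1+\alpha\Delta)(1+\la_i)^2 .
\]

(3) Lemma \ref{corr} gives $\|e\|\le\alpha^2\Delta^2$ and
$\la'\ge\bar\la\ge\la/2$. Now use (1) and the inequality $t-\ln(1+t)\le t^2$ for
$|t|\le\frac12$.
\end{proof}

\subsection{The framework of the algorithm}

The step-size rule below is that of Goldstein and Price \cite{GP}.

\begin{alg}\label{alg}\rm\

Step 1. Choose $w_0\in\R^m$ and $\sigma\in(0,\frac12)$. Set $k:=0$.

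Step 2. Compute $\la_k=\psi(w_k)$ and $x_k=x(\la_k)$, and solve \eqref{newton}.
Stop if $\Delta_k=0$.

Step 3. Let
$\chi(\alpha)=\big[\Phi(\psi(w_k+\alpha d_{wk}))-\Phi(\la_k)\big]/(\alpha\Delta_k^2)$.
If $\chi(1)\ge\sigma$, set $\alpha_k=1$. Otherwise find $\alpha_k\in(0,1)$ with
$\sigma\le\chi(\alpha_k)\le1-\sigma$ by bisection.

Step 4. Set $w_{k+1}=w_k+\alpha_kd_{wk}$ and $k:=k+1$. Go to Step 2.
\end{alg}

The function $\chi$ extends continuously to $[0,1]$ with $\chi(0)=1$. Hence the
bisection is finite and $\alpha_k$ is a dyadic rational. We call a step
\emph{full} if $\alpha_k=1$ and \emph{damped} otherwise. A damped step satisfies
\begin{equation}\label{damped}
E_1+E_2\ge\sigma\alpha_k\Delta_k^2 .
\end{equation}
With Lemma \ref{losslem}(3), this shows that every step satisfies
\begin{equation}\label{step}
\alpha_k\ge\frac{\eta}{1+\Delta_k},\qquad
\Phi_{k+1}\ge\Phi_k+\sigma\alpha_k\Delta_k^2 .
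\end{equation}
If $\Delta_k=0$, then \eqref{sys} is solved. We therefore assume that the
sequence is infinite.

\section{Global convergence}

We need the following terminology.

\begin{defi}
A subsystem $\cS\subseteq\cI$ is \emph{consistent} if some $x$ satisfies
$c_i(x)\le0$ for all $i\in\cS$, and \emph{strictly consistent} if all these
inequalities can be made strict. It is \emph{singular} if it is consistent but
not strictly consistent. It is an \emph{IIS} if it is inconsistent and all its
proper subsystems are consistent. A \emph{certificate} is a vector $\nu\ge0$ with
$\inf_x\nu^Tc(x)>0$.
\end{defi}

A subsystem $\cS$ of $c(x)\le\varepsilon\one$ can be singular only if
$\varepsilon=\inf_x\max_{i\in\cS}c_i(x)$. Thus there is no singular subsystem once
the constraints are relaxed by any tolerance $\varepsilon$ outside a finite set.

\subsection{Three kinds of behavior}

\begin{thm}\label{tri}
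For every $w_0$, one of the following statements is true.

(1) The problem is strictly feasible, $\alpha_k=1$ for all large $k$, and $\la_k$
converges Q-quadratically to the multiplier of the unique solution of
\eqref{sys}.

(2) There is a singular subsystem, and $\eta k\le\ln\|\la_k\|\le Ck$ for all large
$k$.

(3) The problem is infeasible, $\Phi_k\to\infty$, and for all large $k$,
\begin{equation}\label{three}
D_k\ge\tfrac12\Phi_k,\qquad \Delta_k\ge\eta\Phi_k,\qquad \alpha_k\Delta_k\ge\eta .
\end{equation}

In particular, (3) holds for every infeasible problem with no singular subsystem.
\end{thm}

\begin{proof}
Suppose first that $c(\bar x)<0$. Then
$\Phi(\la)\le f(\bar x)+\sum_i(\la_ic_i(\bar x)+\ln\la_i)$, so the superlevel sets of
$\Phi$ are compact subsets of the open orthant. By \eqref{step}, $\Delta_k\to0$.
Hence $\la_k$ tends to the unique maximizer of the strictly concave function
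$\Phi$. Near this point, a full step is the Newton step for $\Phi$ plus
$e=O(\Delta^2)$, and $\na\Phi=O(\Delta)$. It increases $\Phi$ by
$\frac12\Delta^2+O(\Delta^3)$ and is therefore accepted. This gives (1).

Now suppose that there is no strictly feasible point. By Lemma \ref{bounds}(4) and
\eqref{step}, we have $\alpha_k\Delta_k\ge\eta$ and $\Phi_k\ge\Phi_0+\eta k$. Lemmas
\ref{bounds}(3) and \ref{corr}(1) then give
\begin{equation}\label{grow}
1+\la_{k+1,i}\le C\alpha_k\Delta_k(1+\la_{ki}).
\end{equation}
So $L_k=\ln(1+\|\la_k\|_\infty)$ satisfies $L_{k+1}\le L_k+C\alpha_k\Delta_k$.

Assume that $\Phi_k\ge2mL_k$ for some sufficiently large $k$. Then
$D_k\ge\Phi_k-mL_k\ge\frac12\Phi_k$, and $\Delta_k\ge\eta\Phi_k$ by Lemma
\ref{bounds}(3). As $\Delta_k$ is large, $\sigma\alpha_k\Delta_k^2$ exceeds
$2m(L_{k+1}-L_k)$. Hence $\Phi_{k+1}\ge2mL_{k+1}$, and \eqref{three} follows by
induction. Since $D_k\to\infty$, weak duality shows that the problem is infeasible.

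Otherwise $\Phi_k<2mL_k$ for all large $k$. Then $L_k\ge\eta k$ for large $k$, and
\[
\sigma\sum_{j<k}\alpha_j\Delta_j^2\le C+C\sum_{j<k}\alpha_j\Delta_j
\le C+C\Big(k\sum_{j<k}\alpha_j\Delta_j^2\Big)^{1/2}.
\]
Both sums are therefore $O(k)$, and so is $L_k$. Since
$\sum_j\alpha_j\Delta_j=\infty$, the first inequality also shows that $\Delta_k$ is
bounded on a subsequence. On it, $d_k$ and $x_k$ are bounded by Lemma
\ref{bounds}, and $d_k\to0$ in case (SC). Passing to a further subsequence, we get
$\hat x_k\to\bar x$, $J_k\to J(\bar x)$, $r_k\to c(\bar x)$ and
$\la_k/\|\la_k\|\to\nu$. If $\nu_i>0$, then $r_{ki}=(\delta_{ki}-1)/\la_{ki}\to0$, so
$c_i(\bar x)=0$. Also $J(\bar x)^T\nu=0$ by \eqref{stat}, so $\nu^Tc\ge0$ everywhere
by convexity. Thus the support of $\nu$ is singular, and (2) holds.
\end{proof}

\subsection{Rapid detection of infeasibility}

In this subsection we are in case (3), and $k$ is large. Put
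$q_{ki}=(1+\la_{ki})/\Phi_k$. By \eqref{step}, \eqref{three} and \eqref{grow}, there
is a constant $\kappa>0$ with
\begin{equation}\label{rec}
\Phi_{k+1}\ge\Phi_k+\kappa\alpha_k\Phi_k^2,\qquad
\Phi_{k+1}\ge(1+\eta)\Phi_k,\qquad q_{k+1,i}\le Cq_{ki}.
\end{equation}
For the last inequality we used $\Phi_{k+1}\ge\eta\alpha_k\Delta_k\Phi_k$. Since
$D(\la)\le f(0)+\la^Tc(0)$, we also obtain
\begin{equation}\label{size}
\eta\Phi_k\le\|\la_k\|\le C^k\Phi_k,\qquad \ln\|\la_k\|=O(\ln\Phi_k).
\end{equation}
A full step at least squares $\kappa\Phi_k$, so our task is to count the damped
steps. We first show that each of them makes a large multiplier collapse.

\begin{lem}\label{block}
If step $k$ is damped, then there is an index $i$ such that
\[
\begin{array}{lll}
\la_{ki}^2\ge\eta\Phi_k&\text{and}\quad w_{k+1,i}<0&\text{in case {\rm(QP)}},\\[2pt]
q_{ki}\ge\eta&\text{and}\quad q_{k+1,i}\le Cq_{ki}/\Phi_k&\text{in case {\rm(SC)}}.
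\end{array}
\]
\end{lem}

\begin{proof}
We omit the subscript $k$. By \eqref{three}, $\alpha\Delta^2\ge\eta\Delta$ and
$\Delta\ge\eta\Phi$. So Lemma \ref{losslem}(2) and \eqref{size} give
$E_2\le o(\alpha\Delta^2)$, and \eqref{damped} gives
$E_1\ge\frac\sigma2\alpha\Delta^2$. Let $v=\max_i(\bar\la_i)_-$.

In case (QP), $\|d\|^2=O(\Delta)$ by Lemma \ref{bounds}(1), and $\|e\|=O(1+v)$ by
Lemma \ref{corr}(1). Hence $E_1\le C(v\sqrt\Delta+v^2)+o(\alpha\Delta^2)$. As
$\sqrt\Delta\le C\sqrt\alpha\,\Delta$, it follows that $v\ge\eta\sqrt\alpha\,\Delta$. An
index attaining $v$ satisfies $v\le\alpha\la_i^2|r_i|$, so $\la_i^2\ge\eta\Delta$. It
also satisfies $w_i'<0$, by Lemma \ref{corr}(2).

In case (SC), $\|e\|\le C(v+\alpha\Delta)$. By Lemma \ref{losslem}(1), either
$v\ge\eta\alpha\Delta^2$ or $1+\|\la'\|\le C\alpha(1+\|\la\|)$. In the first case,
take an index attaining $v$. Since $v\le\alpha\la_i\Delta$, we have
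$\la_i\ge\eta\Phi$, while $\la_i'<1$ by Lemma \ref{corr}(2). In the second case, take
the index of the largest component of $\la$. Then $q_i\ge\eta$ by \eqref{size},
$1+\la_i'\le C\alpha(1+\la_i)$, and $\Phi(\la')\ge\kappa\alpha\Phi^2$. The claim
follows in either case.
\end{proof}

If $\hat x_k$ stays bounded, a multiplier that has fallen behind cannot recover.

\begin{lem}\label{behind}
Suppose that $\{\hat x_k\}$ is bounded. There is a constant $K\ge1$ such that
\[
a_{ki}=K\big(1+(w_{ki})_+\big)\quad\text{and}\quad t_k=\kappa\Phi_k
\]
have the following property. If $a_{ki}\le t_k^\theta$ for some $\theta\in(0,1)$ and
some large $k$, then $a_{ji}\le t_j^\theta$ for all $j\ge k$. In particular,
$\la_{ji}=O(\Phi_j^\theta)$.
\end{lem}

\begin{proof}
The sequence $\{r_k\}$ is bounded. By \eqref{full}, we can choose $K$ so that
$1+N_i(\la_k)_+\le K(1+(w_{ki})_+)^2$. Since
$w_{k+1}=(1-\alpha_k)w_k+\alpha_kN(\la_k)$, concavity of $t^\theta$ and \eqref{rec}
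give
\[
a_{k+1,i}\le(1-\alpha_k)a_{ki}+\alpha_ka_{ki}^2
\le\big((1-\alpha_k)t_k+\alpha_kt_k^2\big)^\theta\le t_{k+1}^\theta .\qedhere
\]
\end{proof}

\begin{thm}\label{rapid}
In case (3) of Theorem \ref{tri}, let $\pi_k$ be the number of damped steps among
the first $k$ steps. Then $\pi_k=O(\log^*k)$, and for all large $k$ both $\ln D_k$
and $\ln\|\la_k\|$ lie between $\eta\,2^{k-\pi_k}$ and $C\,2^k$. If $\{\hat x_k\}$ is
bounded, as it always is in case {\rm(QP)}, then only finitely many steps are
damped.
\end{thm}

\begin{proof}
The lower bounds follow from \eqref{three}, \eqref{rec} and \eqref{size}. The upper
bounds follow from \eqref{grow} and Lemma \ref{bounds}(3). We charge each late
damped step to an index given by Lemma \ref{block}.

In case (QP), if step $k$ is charged to $i$, then $a_{k+1,i}=K\le t_{k+1}^{1/8}$. By
Lemma \ref{behind}, $\la_{ji}=O(\Phi_j^{1/8})$. So $i$ is charged only finitely often.

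In case (SC), let $j_1<j_2<\cdots$ be the steps charged to $i$. By \eqref{rec} and
Lemma \ref{block}, $\eta\le q_{j_{l+1},i}\le C^{j_{l+1}}/\prod_{s\le l}\Phi_{j_s}$.
Hence
\begin{equation}\label{count}
\sum_{s\le l}\ln\Phi_{j_s}\le Cj_{l+1}.
\end{equation}
Since $\ln\Phi_j\ge\eta j$, this gives $l^2=O(j_{l+1})$, and so $\pi_k=O(\sqrt k)$.
Consequently $\ln\Phi_j\ge2^{j/2}$ for large $j$. Now \eqref{count} gives
$j_{l+1}\ge\eta\,2^{j_l/2}$, and therefore $\pi_k=O(\log^*k)$.

Finally, let $\{\hat x_k\}$ be bounded in case (SC), and suppose that $i$ is charged
infinitely often. Along the steps charged to $i$ we have
$q_{k+1,i}\le C^{k+1}/\Phi_k\to0$. So $1\le a_{k+1,i}<t_{k+1}$ for some large $k$, and
Lemma \ref{behind} applies with some $\theta<1$. It gives $q_{ji}\to0$, which
contradicts Lemma \ref{block}.
\end{proof}

To interpret the theorem, put $\nu_k=\la_k/D_k$. By the definition of $D$,
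\[
\nu_k^Tc(z)\ge1-f(z)/D_k\qquad\text{for all }z\in\R^n .
\]
Thus $\nu_k$ is an approximate certificate, and the coefficient $1/D_k$ of its error
tends to zero with R-order two.

\section{Local convergence at infinity}

\subsection{Rapid convergence to a certificate}

We first give a condition on nonlinear constraints that keeps $\hat x_k$ bounded.

\begin{lem}\label{helly}
Suppose that {\rm(SC)} and case (3) of Theorem \ref{tri} hold. If all subsystems
with at most $\min\{n,m-1\}$ constraints are strictly consistent, then
$\{\hat x_k\}$ is bounded. If this is true of all subsystems with at most $n$
constraints, then, at every limit point $(\bar x,\xi)$ of $(x_k,\la_k/\|\la_k\|)$, the
gradients $\na c_i(\bar x)$ with $\xi_i>0$ span $\R^n$.
\end{lem}

\begin{proof}
It suffices to argue along a subsequence that converges to some $(\bar x,\xi)$. We
have $J(\bar x)^T\xi=0$ by \eqref{stat}, and $\xi^Tc(\bar x)\ge0$ since $D_k\ge0$.
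Write $\xi$ as a sum of extreme vectors of the cone $\{\nu\ge0:J(\bar x)^T\nu=0\}$. One
of them, say $\nu$, has $\nu^Tc(\bar x)\ge0$, and so $\nu^Tc\ge0$ everywhere. Its
support $\cS'$ is therefore not strictly consistent. By extremality, the gradients
indexed by $\cS'$ have rank $|\cS'|-1$. Thus $|\cS'|=n+1$ or $\cS'=\cI$, and the
stronger hypothesis forces $|\cS'|=n+1$.

If $|\cS'|=n+1$, the gradients span $\R^n$. Then $J^T\La^2J\succeq\eta\|\la\|^2I$ along
the subsequence, and $d$ is bounded by \eqref{normal}.

If $\cS'=\cI$, then $\xi>0$ and $\range J(\bar x)=\xi^\perp$. The vectors $\|\la\|y$
tend to $(1/\xi_i)_{i\in\cI}\notin\xi^\perp$. So we can write $c+y=Jz+\zeta\|\la\|y$ with
bounded $z\in\R^n$ and $\zeta\in\R$. By \eqref{stat} and \eqref{normal},
\[
(H+J^T\La^2J)(d+z)=Hz+\zeta\|\la\|\na f=O(\|\la\|),
\]
and $d$ is bounded by Lemma \ref{bounds}(2).
\end{proof}

In case (SC), whenever $x_k\to x^*$, we write $A=J(x^*)$ and $b=c(x^*)-Ax^*$. Then
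$c(z)\ge Az+b$ for all $z$ in both cases.

\begin{thm}\label{conv}
Suppose that case (3) of Theorem \ref{tri} holds and $\{\hat x_k\}$ is bounded. Then
$\nu_k=\la_k/D_k$ converges R-quadratically to a certificate $\nu^*$. In case
{\rm(SC)}, $x_k$ converges R-quadratically to a point $x^*$. If $\cS$ is the support
of $\nu^*$, then
\begin{equation}\label{limit}
A^T\nu^*=0,\quad b^T\nu^*=1,\quad
\frac{D_{k+1}}{D_k^2}\to\frac1{|\cS|},\quad
\nu_i^*r_{ki}\to\frac1{|\cS|}\quad(i\in\cS).
\end{equation}
\end{thm}

\begin{proof}
By Theorem \ref{rapid}, all late steps are full and $\ln D_k\ge\eta2^k$. After a full
step, $y_{k+1,i}\le1+|N_i(\la_k)|\le C(1+\|\la_k\|)^2$. With \eqref{size}, this gives
$\Phi_k-D_k=O(\ln\Phi_k)$ and $\|\la_k\|=O(D_k^{3/2})$.

Define $\cS$ as the set of indices with $a_{ki}\ge t_k$ for all large $k$. By Lemma
\ref{behind}, there is $\theta\in[\frac12,1)$ such that
\begin{equation}\label{split}
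\nu_{ki}\ge\eta\quad(i\in\cS),\qquad
\la_{ki}+|\delta_{ki}|=O(D_k^\theta)\quad(i\notin\cS).
\end{equation}
By \eqref{size}, $\cS\neq\emptyset$. Put $\epsilon_k=D_k^{\theta-1}$, and note that
$\sum_{j\ge k}\epsilon_j=O(\epsilon_k)$.

If $\bar\la_{ki}<0$ for infinitely many $k$, then $\la_{ki}=O(D_k^{1/8})$ by Lemmas
\ref{corr}(2) and \ref{behind}. Since $(\bar\la_{ki})_-\le\la_{ki}^2|r_{ki}|$, Lemma
\ref{corr}(1) gives $e_k=O(D_k^{1/4})$. In case (QP), \eqref{xhat} gives
$x_{k+1}=\hat x_k-Q^{-1}A^Te_k$. So $x_k$ and $d_k$ are $O(D_k^{1/4})$ in both cases, and
$\one^T\delta_k=D_k+O(D_k^{1/2})$ by Lemma \ref{bounds}(3). By \eqref{dec} and
\eqref{loss},
\[
D_{k+1}=\|\delta_k\|^2+d_k^TH_kd_k+(D_k-\one^T\delta_k)-E_1 .
\]
In case (QP) the last three terms are $O(D_k^{1/2})$. In case (SC) they are
$O(\|\la_k\|)$, because $d_k$ is bounded and
$\|\la_{k+1}\|\ge\eta\Phi_{k+1}\ge\eta\sigma\Delta_k^2$. We conclude that
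\begin{equation}\label{key}
D_{k+1}=\|\delta_k\|^2+O(D_k^{3/2}),\qquad
\sum_{i\in\cS}\delta_{ki}=D_k\big(1+O(\epsilon_k)\big).
\end{equation}

In particular $\|\delta_k\|\ge\eta D_k$, so $p_k=D_k\delta_k/\|\delta_k\|^2$ is bounded.
For $i\in\cS$ we have $\la_{k+1,i}/\la_{ki}=\delta_{ki}+O(1)$, and hence
$\nu_{k+1,i}/\nu_{ki}=p_{ki}+O(\epsilon_k)$. By \eqref{split} and \eqref{key}, both
$\sum_\cS p_{ki}$ and $\sum_\cS p_{ki}^2$ equal $D_k^2/\|\delta_k\|^2+O(\epsilon_k)$.
Therefore
\[
\sum_{i\in\cS}(p_{ki}-1)=-\sum_{i\in\cS}(p_{ki}-1)^2+O(\epsilon_k).
\]
Since $\ln t\le t-1$, the potential $V_k=\sum_\cS\ln\nu_{ki}$ satisfies
\begin{equation}\label{pot}
V_{k+1}\le V_k-\sum_{i\in\cS}(p_{ki}-1)^2+C\epsilon_k .
\end{equation}
Each term of $V_k$ is bounded below by \eqref{split}. So $V_k$ converges to some $V^*$,
the sequence $\{\nu_k\}$ is bounded, and $p_{ki}\to1$ for $i\in\cS$. It follows that
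$D_k^2/\|\delta_k\|^2\to|\cS|$. Thus $D_{k+1}/D_k^2\to1/|\cS|$, and
$\nu_{ki}r_{ki}=(\delta_{ki}-1)/D_k\to1/|\cS|$ for $i\in\cS$.

In case (SC), strong convexity and \eqref{grad} now give
\[
\|x_{k+1}-x_k\|\le\frac{\|J_k^Te_k-H_kd_k\|}{\gamma\|\la_{k+1}\|}=O(1/D_k).
\]
So $x_k$ has a limit $x^*$, and $x_k-x^*=O(1/D_k)$. In both cases, \eqref{stat} and
$\la_k^Tc(x_k)=D_k-f(x_k)$ yield
\begin{equation}\label{approx}
A^T\nu_k=O(\epsilon_k),\qquad b^T\nu_k=1+O(\epsilon_k).
\end{equation}

Let $(\nu^*,r^*)$ be a limit point of $(\nu_k,r_k)$. Then $\nu^*$ has support $\cS$,
$V^*=\sum_\cS\ln\nu_i^*$, $r^*\in b+\range A$, and $\nu_i^*r_i^*=1/|\cS|$ on $\cS$. Put
$z_{ki}=\nu_{ki}/\nu_i^*$ for $i\in\cS$. By \eqref{split} and \eqref{approx},
\[
\sum_{i\in\cS}z_{ki}=|\cS|\sum_{i\in\cS}\nu_{ki}r_i^*=|\cS|+O(\epsilon_k).
\]
Summing \eqref{pot} from $k$ to infinity gives
$\sum_\cS\ln z_{ki}=V_k-V^*\ge-C\epsilon_k$. Hence
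$\sum_\cS(z_{ki}-1-\ln z_{ki})\le C\epsilon_k$. Each term is nonnegative and vanishes to
exactly second order at $z_{ki}=1$. So $\|\nu_k-\nu^*\|^2=O(\epsilon_k)$, which is
R-quadratic convergence. The rest of \eqref{limit} follows from \eqref{approx}.
\end{proof}

\subsection{Rapid convergence to an irreducible certificate}

For $\cS\subseteq\cI$, put $\cZ_\cS=\{h\in\R^\cS:A^Th=0\}$. Suppose that $\cS$ is the
support of a certificate for $Az+b\le0$. By Farkas' lemma, $\cS$ is an IIS of this
linear system if and only if $\dim\cZ_\cS=1$; see \cite{GR}.

We study the full step in the coordinates
\[
\xi=\la/\|\la\|_1,\qquad \tau=1/\|\la\|_1,\qquad s=\sqrt\tau .
\]
Equation \eqref{stat} becomes $\tau\na f+J^T\xi=0$. So $\tau$ is the weight of the
objective, the quantity that is updated explicitly in \cite{AT,BCW,BCN,DLS}. The map
$w\mapsto(\xi,s)$ is a diffeomorphism onto the convex set
$\mathcal U=\{(\xi,s):\xi>0,\ \one^T\xi=1,\ s>0\}$. Let $F:\mathcal U\to\mathcal U$
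represent the full step. We consider vectors $\xi^*\ge0$ with $\one^T\xi^*=1$ and
support $\cS$ such that
\begin{equation}\label{fixed}
A^T\xi^*=0\quad\text{and}\quad \xi_i^*r_i^*=\omega\ \ (i\in\cS)
\quad\text{for some }r^*\in b+\range A\text{ and }\omega>0 .
\end{equation}
In the setting of Theorem \ref{conv}, $\xi_k$ converges to such a vector.

\begin{lem}\label{deriv}
Let \eqref{fixed} hold. In case {\rm(SC)}, suppose also that the rows of $A$ indexed
by $\cS$ have rank $n$. As $(\xi,s)\to(\xi^*,0)$ in $\mathcal U$, the full step
satisfies $\tau\delta\to\omega\one_\cS$ and $\tau^2\la'\to\omega\xi^*$. Moreover, the
derivative of $F$ converges to a linear map $F^*$ with
\[
F^*(h,0)=(2h,0)\qquad\text{for all }h\in\cZ_\cS\text{ with }\one^Th=0 .
\]
\end{lem}

\begin{proof}
Let $\Xi=\diag(\xi)$ and $\Xi_*=\diag(\xi^*)$. For all $\xi>0$ and $\tau>0$, define
\[
G(\xi,\tau)=\tau^2N(\xi/\tau)=2\tau\xi+(\tau^2I+\Xi^2)r .
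\]
We claim that the following hold as $(\xi,\tau)\to(\xi^*,0)$:
\begin{itemize}
\item[(a)] $r$ is bounded and $r_i\to r_i^*$ for $i\in\cS$;
\item[(b)] $\partial_\xi G$ converges to a matrix that has zero rows outside $\cS$ and
acts on $\cZ_\cS$ as multiplication by $2\omega$;
\item[(c)] $\partial_\tau G$ is bounded.
\end{itemize}
Note that (a) implies $\tau\delta=\tau\one+\Xi r\to\omega\one_\cS$ and
$G\to\omega\xi^*$.

Consider case (QP). By \eqref{newton},
$A^T\Xi^2r=-\tau^2Qd-\tau A^T\xi=O(\tau)$. Also $A^T\Xi_*^2r^*=0$. So each limit point
$\bar r$ of $r$ has $\bar r-r^*\in\range A$ and $A^T\Xi_*^2(\bar r-r^*)=0$. Hence
$\Xi_*(\bar r-r^*)=0$, which proves (a). Differentiating \eqref{xhat} and
\eqref{full} with respect to $\la$ gives
\[
N'(\la)=2P\diag(\delta),\qquad\text{where } P=I-(I+\La^2)AM^{-1}A^T .
\]
By Lemma \ref{bounds}(1), both $P$ and $P\La^2A=(I+\La^2)AM^{-1}Q-A$ are bounded. Hence
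$P\,\Xi_*^2A\to0$. Moreover, $Ph=h$ for $h\in\cZ_\cS$, and
$\R^\cS=\cZ_\cS\oplus\range(\Xi_*^2A)$. So the restriction of $P$ to $\R^\cS$ converges to
a projection onto $\cZ_\cS$. Since $\partial_\xi G=2P\diag(\tau\delta)$, this proves (b).
By \eqref{full} and $A^T\La\delta=-Qd$,
\[
\partial_\tau G=\tau\big(2N(\la)-N'(\la)\la\big)
=2\tau\big(\la+r-(I+\La^2)AM^{-1}Qd\big).
\]
This is bounded because $d=O(\|\la\|)$, and (c) follows.

In case (SC), $x$ and $d$ are determined by
\[
\tau\na f+J^T\xi=0,\qquad (\tau^2H+J^T\Xi^2J)\,d=-J^T(\tau\xi+\Xi^2c),
\]
where $\tau^2H=\tau(\tau\na^2f+\sum_i\xi_i\na^2c_i)$. By the implicit function theorem
and the rank assumption, $x$, $d$, $r$ and $G$ extend to $C^1$ maps near $(\xi^*,0)$.
This gives (c) and the convergence of $\partial_\xi G$. The rows of the limit outside
$\cS$ vanish by the formula for $G$. For $\tau=0$ and $\xi=\xi^*+h$ with small
$h\in\cZ_\cS$, we have $x=x^*$. Then $r$ is the unique element of $b+\range A$ with
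$A^T\Xi^2r=0$. At $h=0$ it is $r^*$, which proves (a). Its derivative
$\dot r\in\range A$ in the direction $h$ satisfies
$A^T\Xi_*^2\dot r=-2\omega A^Th=0$, so $\dot r=0$. Thus $(\partial_\xi G)h=2\omega h$, and
(b) holds.

Finally, let $\tilde G=\tau^2\la'$, so that
$\tilde G_i=\frac12\big(G_i+\sqrt{G_i^2+4\tau^4}\big)$. The partial derivative of this
expression in $G_i$ lies in $(0,1)$ and tends to $1$ for $i\in\cS$. Its partial
derivative in $\tau$ lies in $(0,2\tau]$. So $\tilde G\to\omega\xi^*$, and $\tilde G$
inherits (b) and (c). The lemma follows from
\[
F(\xi,s)=\Big(\tilde G/\one^T\tilde G,\ s^2/(\one^T\tilde G)^{1/2}\Big)
\quad\text{and}\quad \partial_s\tilde G=2s\,\partial_\tau\tilde G\to0 .\qedhere
\]
\end{proof}

We can now show that each IIS of a quadratic program is attracting.

\begin{thm}\label{basin}
Suppose that {\rm(QP)} holds. Let $\cS$ be an IIS, and let $\xi^*$ be its certificate
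with $\one^T\xi^*=1$.

(1) For $(\xi,\tau)$ near $(\xi^*,0)$, the full step satisfies
$\|\xi'-\xi^*\|+\tau'\le C(\|\xi-\xi^*\|+\tau)^2$.

(2) There is a nonempty open set of starting points from which Algorithm \ref{alg}
takes only full steps and $(\xi_k,\tau_k)\to(\xi^*,0)$.
\end{thm}

\begin{proof}
Here $\cZ_\cS=\R\xi^*$. A vector therefore agrees on $\cS$ with an element of
$\range A$ if and only if it is orthogonal to $\xi^*$. Thus \eqref{fixed} holds with
$\omega=b^T\xi^*/|\cS|$. By Lemma \ref{deriv}, near $(\xi^*,0)$ we have
$\|\la'\|_1\ge\eta\|\la\|_1^2$, $\Delta\ge\eta\|\la\|$, and $\bar\la_i>0$ for $i\in\cS$.

Put $R(\la)=1+\dist(\la,\R\xi^*)$. For $i\notin\cS$,
$\bar\la_i=2\la_i+\la_i^2r_i=O(R(\la)^2)$. So $e=O(R(\la)^2)$ by Lemma \ref{corr}(1).
Also $A^T\bar\la=O(1)$ by \eqref{xhat}. The linear map
$h\mapsto(A^Th,(h_i)_{i\notin\cS})$ has kernel $\R\xi^*$, and therefore
\[
R(\la')\le CR(\la)^2 .
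\]
Since $R(\la)/\|\la\|_1$ is within constant factors of $\|\xi-\xi^*\|+\tau$, this
proves (1).

For small $\varepsilon>0$, the same estimates show that the full step maps the nonempty
open set $\{\la>0:R(\la)<\varepsilon\|\la\|_1^{1/8}\}$ into itself. On this set
$\|\la\|_1>\varepsilon^{-8}$, and $d=\hat x+Q^{-1}(g+A^T\la)=O(R(\la))$. By Lemma
\ref{losslem}, $E_1+E_2\le C\|\la\|\le(1-\sigma)\Delta^2$. So the full step is accepted,
and (2) follows from (1).
\end{proof}

The last theorem shows that reducible limits are exceptional. Its condition on $\rho$
refers to the original, unscaled data.

\begin{thm}\label{ae}
Suppose that \eqref{prob} is infeasible and has no singular subsystem. In case
{\rm(SC)}, suppose also that $f$ and $c$ are real analytic and that all subsystems with
at most $n$ constraints are strictly consistent. Let $\beta>0$ be arbitrary. Let
$\rho>0$ not be an eigenvalue of $J(x^0)\na^2f(x^0)^{-1}J(x^0)^T$, where $x^0$ is the
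unconstrained minimizer of $f$.

Then the conclusions of Theorem \ref{conv} hold for every $w_0$. For almost every
$w_0\in\R^m$, the support $\cS$ of $\nu^*$ is an IIS of \eqref{prob}. For such $w_0$, in
case {\rm(QP)}, the sequence $(\xi_k,\tau_k)$ converges Q-quadratically.
\end{thm}

\begin{proof}
Theorem \ref{conv} applies by Theorem \ref{tri} and Lemmas \ref{bounds} and
\ref{helly}. Lemma \ref{helly} also supplies the rank condition of Lemma \ref{deriv}. If
$\dim\cZ_\cS=1$, then $\cS$ is an IIS. In case (SC) this holds because $\cS$ is
inconsistent and $|\cS|\le n+1$. The Q-quadratic rate follows from Theorem
\ref{basin}(1). It remains to show that the starting points with $\dim\cZ_\cS\ge2$ form a
null set.

Let $(\xi^*,0)$ be the limit for such a starting point. By Lemma \ref{deriv}, $F^*$ has
the eigenvalue $2$. Split the tangent space into the $F^*$-invariant subspaces
$X_1\ne\{0\}$ and $X_2$ that belong to the eigenvalues of modulus at least $2$ and less
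than $2$. Choose norms on them with $\|F^*v_1\|\ge\mu_1\|v_1\|$ and
$\|F^*v_2\|\le\mu_2\|v_2\|$, where $\mu_1>\max\{1,\mu_2\}$, and use the maximum norm on
$X_1\oplus X_2$. Fix $\varepsilon>0$ with
$\mu_1-\varepsilon>\max\{1,\mu_2+\varepsilon\}$. Let $B$ be an open ball about
$(\xi^*,0)$ such that $\|F'-F^*\|\le\varepsilon$ on the convex set $B\cap\mathcal U$.

Consider two distinct points of $B\cap\mathcal U$ whose difference $v_1+v_2$ satisfies
$\|v_1\|\ge\|v_2\|$. The difference of their images satisfies the same inequality, and its
first component is longer by a factor of at least $\mu_1-\varepsilon>1$. So the two orbits
cannot both remain in $B$. The points whose $F$-orbits remain in $B$ therefore lie on a
Lipschitz graph over a subset of $X_2$, which is a null set. Countably many of the balls
$B$ cover all the limits in question. Hence there is a null set $Y\subset\R^m$ such that
every sequence with $\dim\cZ_\cS\ge2$ has $w_k\in Y$ for some $k$.

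Each step applies one of the countably many analytic maps
\[
T_\alpha(w)=(1-\alpha)w+\alpha N(\psi(w)),\qquad \alpha\in(0,1]\text{ dyadic}.
\]
The map $N$ is analytic near $\la=0$. There, by \eqref{stat} and \eqref{normal}, both $x$
and $d$ have derivative $-H^{-1}J^T$, and $d=0$. Hence $N'(0)=2(I-JH^{-1}J^T)$, evaluated
at $x^0$. Our normalization divides $JH^{-1}J^T$ by $\rho$, so $N'(0)$ is nonsingular. Now
let all components of $w$ tend to $-\infty$. Then
$T_1'(w)=N'(\la)\diag(\psi'(w))$ is eventually nonsingular, and
$T_\alpha'(w)\to(1-\alpha)I$. Thus, for each $\alpha$, the analytic function
$\det T_\alpha'$ is not identically zero, and so it vanishes only on a null set. It follows
that preimages of null sets under $T_\alpha$ are null. The exceptional starting points lie in
the union of the preimages of $Y$ under all finite compositions of these maps, which is a
null set.
\end{proof}

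\section{Some simple examples}

The examples below can be checked by hand. In all of them $n=1$, $f(x)=\frac12x^2$,
$\beta=\rho=1$ and $\sigma=\frac14$.

The first example has the constraints $x+b_0\le0$ and $-x+b_0\le0$, and starts at
$w_0=0$. By symmetry, $x_k=0$ and the two multipliers have a common value $\la_k$. The full
step is $\la_{k+1}=\psi\big(2\la_k+b_0(1+\la_k^2)\big)$, and it is accepted at each
iteration of Table \ref{tab}. The three rows illustrate the three cases of Theorem
\ref{tri}.

\begin{table}[ht]
\centering
\caption{The multipliers converge, double, or are squared.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $\la_0$ & $\la_1$ & $\la_2$ & $\la_3$ & $\la_4$\\
\hline
$b_0=-1/2$ (strictly feasible) & 1 & 1.618 & 1.942 & 1.999 & 2.000\\
$b_0=0$ (singular) & 1 & 2.414 & 5.027 & 10.15 & 20.36\\
$b_0=1$ (infeasible) & 1 & 4.236 & 27.45 & 809.6 & $6.570\times10^5$\\
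\hline
\end{tabular}
\end{table}

The second example has the constraints $1+x\le0$, $1-x\le0$ and $2-x\le0$. Its infeasible
stationary point in the sense of \cite{DLS} is the minimizer $x=2/3$ of
$\|c(x)_+\|^2$. The associated certificate is proportional to $(5,1,4)$ and involves all
three constraints. By Theorem \ref{ae}, almost every run of Algorithm \ref{alg} gives
instead either $\nu^*=(\frac12,\frac12,0)$ with $\hat x_k\to0$, or
$\nu^*=(\frac13,0,\frac13)$ with $\hat x_k\to\frac12$. Each outcome occurs on an open set.

These two limits of $\hat x_k$ have a general description. If an IIS of a quadratic program
has $n+1$ constraints, then the functions $\nu_i^*c_i$, $i\in\cS$, are barycentric
coordinates on the simplex $\{z:c_i(z)\ge0,\ i\in\cS\}$. By \eqref{limit}, $\hat x_k$
converges to the centroid of this simplex, which does not depend on how the constraints are
scaled.

The third example has the constraints $1+x\le0$, $1+x\le0$ and $1-x\le0$. If the first two
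components of $w_0$ are equal, then they remain equal, and $\nu^*$ has full support. So the
null set in Theorem \ref{ae} cannot be omitted.

\section{Conclusion}

For the convex programs considered here, rapid detection of infeasibility is already
contained in the Newton step for the system \eqref{sys}. The effective weight of the
objective tends to zero with order two although no parameter is updated. For quadratic
programs, the limit almost always identifies an irreducible set of conflicting constraints.

Our results are asymptotic and assume exact arithmetic. They do not bound the number of
iterations before the rapid phase begins, and they do not cover nonconvex programs or
mixtures of affine and nonlinear constraints. We do not know whether an infeasible problem
with a singular subsystem can remain in case (2) of Theorem \ref{tri}. Nor do we know whether
the certificates converge in case (SC) when $\{\hat x_k\}$ is unbounded.

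\end{document}
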